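# HIDDEN SUPERLINEAR PRECONDITIONERS IN MATRIX ALGEBRAS: A MATRIX–VECTOR LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the existence of a very fast preconditioner in the τ algebra, or in any other prescribed unitarily diagonalized algebra, makes a positive definite system easy to solve. The answer is negative for algorithms that access the matrix through matrix–vector products in exact arithmetic. Consider matrices of order $n$ and condition number at most $\kappa$, fix $0<\epsilon<1$, and let $N=\min\{n,\sqrt\kappa\}$ be large. Suppose that an unknown member of the algebra gathers the whole spectrum in three shrinking clusters, and that the related preconditioned conjugate gradient (PCG) method divides the error by a positive power of $N$ every $O(\epsilon^{-2})$ steps. We prove that every randomized adaptive algorithm still needs, in the worst case, more than $N^{1-\epsilon}$ products to halve the error, even if it is given the Frobenius-optimal preconditioner. The bound is nearly sharp, since conjugate gradients without preconditioning need at most $\lceil N\rceil$ products. The hard matrices are general positive definite matrices, not Toeplitz matrices.

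## 1. INTRODUCTION

Given a unitary matrix $U$ of order $n$, let

$$\mathcal A_U=\{U\Delta U^*:\ \Delta\ \text{diagonal}\}.$$

The sine, Fourier and Hartley transforms give the τ, circulant and Hartley algebras, and $U=I$ gives diagonal scaling. In order to solve a Hermitian positive definite (HPD) system $A\mathbf x=\mathbf b$, one looks for $P\in\mathcal A_U$ such that the PCG method takes few steps.

The classical choices are the *natural* approximations of a Toeplitz matrix [5, 3] and the *optimal* approximation $c_U(A)=U\,\mathrm{diag}(U^*AU)\,U^*$, which minimizes the Frobenius distance from $A$ [6]. Serra [17] showed that both can behave poorly on ill-conditioned Toeplitz systems for which the τ algebra contains a much better preconditioner. He built that preconditioner from additional information, namely the zeros of the generating function. This raises a general question. If the algebra contains a matrix for which PCG takes a bounded number of steps, can a general procedure find it, or at least solve the system at a comparable cost?

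Earlier work replaces the number of steps by a simpler quantity. The best condition number $\kappa_*$ attainable in the algebra is the value of a semidefinite problem [15]. For real matrices, Jambulapati et al. [9] attain it within a constant factor by using $\kappa_*^{3/2}$ products with $A$, up to logarithmic factors. Oseledets and Tyrtyshnikov [14] and Tudisco, Di Fiore and Tyrtyshnikov [19] seek a member of the algebra that differs from $A$ by a matrix of small numerical rank; related exact rank minimization problems are NP-hard [20]. These criteria describe one cluster, possibly with outliers as in [2]. Krylov methods also profit from several clusters, a mechanism that is familiar for saddle point problems [11].

Here we consider the number of steps itself. An *algorithm* knows $U$, $\mathbf b$ and all the parameters. It may use random numbers and arbitrary measurable exact computations. It learns about $A$ through products $A\mathbf v$ with adaptively chosen vectors, and only these products are counted. This model includes Krylov methods, first-order methods for the associated quadratic, and preconditioners obtained by probing or sketching.

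Our main result, Theorem 5.1, is the following. Fix $0<\epsilon<1$ and let $N=\min\{n,\sqrt\kappa\}$ be large. Consider the HPD matrices of condition number at most $\kappa$ for which some $P\in\mathcal A_U$ gives three narrow clusters, no outliers, and convergence in $O(\epsilon^{-2})$ steps. On this class every algorithm needs more than $N^{1-\epsilon}$ products to halve the error, even if $c_U(A)$ is supplied. Thus the *unpreconditioned* conjugate gradient method is optimal on this class, up to a factor $N^\epsilon$. Lower bounds for linear systems in the same model are given in [12, 4, 8], but they do not assume that such a preconditioner exists.

The theorem follows from a general reduction, Theorem 4.1. Every real positive definite $W$ of large order $m$ and condition number at most $m^4$ can be bordered, with a constant-factor increase of the order, so that a fast preconditioner exists in $\mathcal A_U$. The border contains the eigenvectors of $W$, written as a product of random orthogonal matrices interleaved with secret signs. The signs are stored in the eigenvalues of $P$, and without them a sublinear number of products, of order $m^{1-\sigma}$ with $\sigma>0$ fixed in advance, reveals almost nothing about $W$ through the border.

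Several ideas are borrowed. Alternating public random maps with secret keys is the principle of key-alternating ciphers [10, 7]. From their analysis, in particular [10], we take the idea of bounding the probability of each transcript from below by treating two halves of the chain separately. Lemma 3.1 uses the random-sign flattening of [1], and Lemma 3.2 is in the spirit of Oliveira's contraction argument [13]. Lemma 5.1 is a variant of the Wishart lower bound of Braverman, Hazan, Simchowitz and Woodworth [4].

The paper is organized as follows. Section 2 constructs the bordered matrix and its preconditioner. Section 3 studies products of partly known orthogonal matrices. Section 4 gives the reduction and Section 5 the lower bound. Section 6 compares the result with the case of one cluster and discusses its limits.

## 2. A PRECONDITIONER WITH THREE CLUSTERS

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mathbf x\|_A^2=\mathbf x^*A\mathbf x$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. All matrices in Sections 2 and 3 are real.

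Fix integers $m,L\ge1$ and numbers $w\ge1$ and $0<\gamma\le1/10$. Put

$$a_j=w\gamma^{-2j},\qquad a_j'=\frac{\gamma^{2j}}{4w},\qquad T=w^2\gamma^{-2L-2}.$$

Let $W=O^T\Lambda O$ have order $m$, where $O$ is orthogonal and $\Lambda$ is diagonal with entries in $[1/w,w]$. Let $R_1,\dots,R_L$ be orthogonal matrices and let $S_1,\dots,S_L$ be sign matrices, all of order $m$. For $\mathbf x=(x_0,\dots,x_{2L})$ with $x_i\in\mathbf R^m$, define the symmetric matrices $\hat A$ and $D$ by

$$(1)\quad \mathbf x^T\hat A\mathbf x=x_0^TWx_0+\sum_{j=1}^L\Big(a_j\|x_{2j}-R_jx_{2j-1}\|^2+a_j'\|x_{2j}+R_jx_{2j-1}\|^2\Big),$$

$$(2)\quad \mathbf x^TD\mathbf x=x_{2L}^T\Lambda x_{2L}+\sum_{j=1}^L\Big(a_{L+1-j}\|x_{2j-1}-S_jx_{2j-2}\|^2+a'_{L+1-j}\|x_{2j-1}+S_jx_{2j-2}\|^2\Big).$$

Thus $\hat A=W\oplus B$, where the *border* $B$ is the direct sum of the blocks

$$(3)\qquad \begin{pmatrix}(a_j+a_j')I&-(a_j-a_j')R_j^T\\ -(a_j-a_j')R_j&(a_j+a_j')I\end{pmatrix},\qquad j=1,\dots,L.$$

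The signs occur in $D$ only.

**Lemma 2.1.** The matrices $\hat A$ and $D$ are positive definite, with condition numbers at most $4w^2\gamma^{-4L}$. There is an orthogonal matrix $\Omega$, depending only on $m$ and $L$, such that $\Omega^TD\Omega$ is diagonal. The diagonal of $\Omega^T\hat A\Omega$ does not depend on the $R_j$, and depends on $W$ only through the diagonal of $W$.

*Proof.* Apart from the eigenvalues of $W$, both matrices have the eigenvalues $2a_j$ and $2a_j'$. Their spectra therefore lie in $[\gamma^{2L}/(2w),\,2w\gamma^{-2L}]$.

For all signs, the form (2) is diagonal in the coordinates $(x_{2j-1}\pm x_{2j-2})/\sqrt2$, $1\le j\le L$, and $x_{2L}$. This defines $\Omega$. The vectors $x_{2j-2}$ and $x_{2j-1}$ belong to different diagonal blocks of $\hat A$. Hence each diagonal entry of $\Omega^T\hat A\Omega$ is a diagonal entry of $\hat A$ or the mean of two of them, and the last claim follows from (3). $\square$

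We first locate the preconditioned spectrum in the scalar case.

**Lemma 2.2.** Let $m=1$, $W=\Lambda=\lambda\in[1/w,w]$, and $R_j=S_j=1$. Then $D^{-1}\hat A$ has $L$ eigenvalues in $T[1-3\gamma,1+3\gamma]$, $L$ eigenvalues in $T^{-1}[1-3\gamma,1+3\gamma]$, and the eigenvalue $1$.

*Proof.* For $j\le L$ put $y_j=(x_{2j-1}+x_{2j-2})/2$ and $e_j=(x_{2j-1}-x_{2j-2})/2$. Put $y_{L+1}=x_{2L}$ and $e_{L+1}=0$, and write $|u|^2=\sum_{j=1}^{L+1}a_ju_j^2$. We shall use

$$(4)\qquad x_{2j}-x_{2j-1}=(y_{j+1}-e_{j+1})-(y_j+e_j),\qquad \sum_{j=1}^La_ju_{j+1}^2\le\gamma^2|u|^2.$$

Since $4Ta'_{L+1-j}=a_j$, we have

$$(5)\qquad T\,\mathbf x^TD\mathbf x=T\lambda y_{L+1}^2+\sum_{j=1}^L\big(a_jy_j^2+4Ta_{L+1-j}e_j^2\big)\ \ge\ |y|^2+4\gamma^{-2}|e|^2.$$

The inequality holds because $T\lambda\ge a_{L+1}$ and, for $j\le L$, $T\ge a_j$ and $a_{L+1-j}\ge\gamma^{-2}$.

On the $L$-dimensional subspace defined by $e=0$ and $y_{L+1}=0$, relations (4) and (5) give

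$$\mathbf x^T\hat A\mathbf x\ge(1-\gamma)^2|y|^2=(1-\gamma)^2\,T\,\mathbf x^TD\mathbf x.$$

For an arbitrary $\mathbf x$, the terms of (1) with weights $a_j$ sum to at most $(1+\gamma)^2(|y|+|e|)^2$, by (4). The other terms sum to at most $w\|\mathbf x\|^2\le2\gamma^2(|y|^2+|e|^2)$. The Cauchy–Schwarz inequality and (5) now give

$$\mathbf x^T\hat A\mathbf x\le(1+2\gamma+3\gamma^2)(1+\gamma^2/4)\,T\,\mathbf x^TD\mathbf x\le(1+3\gamma)\,T\,\mathbf x^TD\mathbf x.$$

By the minimax theorem, the $L$ largest eigenvalues lie in $T[(1-\gamma)^2,1+3\gamma]$.

The reversal $x_i\mapsto x_{2L-i}$ exchanges (1) and (2). Therefore the $2L+1$ eigenvalues, counted with multiplicity, are invariant under $z\mapsto1/z$. The middle one is $1$, and the $L$ smallest are the reciprocals of the $L$ largest. Since $(1-\gamma)^{-2}\le1+3\gamma$, the lemma follows. $\square$

**Theorem 2.1.** Let $G=R_LS_L\cdots R_1S_1$, and suppose that

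$$(6)\qquad \|G-O\|\le\frac{\gamma}{4w^2T}.$$

Then every eigenvalue $z$ of $D^{-1}\hat A$ satisfies one of the inequalities

$$|Tz-1|\le4\gamma,\qquad |z-1|\le\gamma/T,\qquad |z/T-1|\le4\gamma.$$

*Proof.* Set $G_0=I$, $G_{2j-1}=S_jG_{2j-2}$ and $G_{2j}=R_jG_{2j-1}$. The orthogonal substitution $x_i=G_i\xi_i$ replaces every $R_j$ and $S_j$ in (1) and (2) by $I$, and replaces $\Lambda$ by $G^T\Lambda G$.

In these coordinates, let $D_0$ be obtained from $D$ by putting $W$ in place of $G^T\Lambda G$. By diagonalizing $W$ in all the variables $\xi_i$, we split the pair $(\hat A,D_0)$ into $m$ pairs of the type treated in Lemma 2.2.

By (6), $\|G^T\Lambda G-W\|\le2w\|G-O\|\le\mu/w$, where $\mu=\gamma/(2T)$. Hence $(1-\mu)D_0\le D\le(1+\mu)D_0$. Passing from $D_0$ to $D$ thus multiplies each ordered eigenvalue by a factor in $[1-\gamma/T,1+\gamma/T]$. Since $T\ge\gamma^{-4}$, the three bounds follow. $\square$

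**Corollary 2.1.** Assume (6), and let $h$ be a positive integer with $4T^3(4\gamma)^{h-1}\le1$. For every right-hand side, every initial guess and every $j\ge1$, the first $j(h+2)$ PCG steps with preconditioner $D$ multiply the $\hat A$-norm of the error by at most $(4\gamma)^j$.

*Proof.* The polynomial $\varphi(z)=(1-Tz)(1-z)(1-z/T)^h$ has degree $h+2$, and $\varphi(0)=1$. On the three clusters, in increasing order, its modulus is at most $4\gamma$, $2T\cdot\gamma/T$ and $2T^2\cdot2T\cdot(4\gamma)^h$. Each of these numbers is at most $4\gamma$. We conclude by applying the minimization property of PCG to $\varphi^j$. $\square$

## 3. PRODUCTS OF PARTLY KNOWN ORTHOGONAL MATRICES

We now show that (6) can be imposed without a visible effect on the border. Fix $0<\sigma<1$ and put

$$r=\lceil54/\sigma\rceil,\qquad s=\lfloor m^{1-\sigma}\rfloor.$$

Throughout this section $m$ is sufficiently large in terms of $\sigma$. A *Haar matrix* is uniformly distributed on the orthogonal group $\mathrm O(m)$.

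Let $F$ be the sine transform matrix of order $m$. It is symmetric and orthogonal, and $F_{il}^2\le2/m$. A *key* is a random matrix $K=S''FS'FS$, where $S,S',S''$ are independent uniformly distributed sign matrices.

**Lemma 3.1.** If $\Pi$ and $\Pi'$ are fixed orthogonal projections of rank at most $s$, then $\mathbf E\|\Pi K\Pi'\|\le m^{-\sigma/3}/9$.

*Proof.* We may take $\Pi=EE^T$ and $\Pi'=E'E'^T$, where $E$ and $E'$ have $s$ orthonormal columns. Let $u_i^T$ and $v_i^T$ be the rows of $FS''E$ and $FSE'$. Then

$$\|\Pi K\Pi'\|=\Big\|\sum_iS'_{ii}u_iv_i^T\Big\|.$$

Each entry of $u_i$ and $v_i$ is a linear combination of independent signs, whose squared coefficients sum to at most $2/m$. By Hoeffding's inequality, its square exceeds $16m^{-1}\log m$ with probability at most $2m^{-4}$. Thus, outside an event of probability at most $4m^{-2}$, all the numbers $\|u_i\|^2$ and $\|v_i\|^2$ are at most $\nu=16m^{-\sigma}\log m$.

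We use the following inequality [18, Theorem 4.1.1]. If $C_i$ are fixed $s\times s$ matrices with $\|\sum C_iC_i^T\|\le\nu$ and $\|\sum C_i^TC_i\|\le\nu$, and $\varepsilon_i$ are independent uniform signs, then $\mathbf E\|\sum\varepsilon_iC_i\|\le\sqrt{2\nu\log(2s)}$.

Since $\sum u_iu_i^T=\sum v_iv_i^T=I$, it applies to $C_i=u_iv_i^T$, conditionally on $S$ and $S''$ outside the exceptional event. The required expectation is at most $\sqrt{2\nu\log(2m)}+4m^{-2}$, which proves the claim for large $m$. $\square$

For a subspace $V\subset\mathbf R^m$, let $\mathrm O_V$ be the group of orthogonal matrices that fix every vector of $V$. We call a random orthogonal matrix $H$ *free outside $V$* if $HQ$ has the same law as $H$ for each $Q\in\mathrm O_V$.

**Lemma 3.2.** Let $H_1,K_1,\dots,H_{3r},K_{3r}$ be independent. Suppose that each $K_j$ is a key and that each $H_j$ is free outside a fixed subspace $V_j$ of dimension at most $s$. Then

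$$Z=H_{3r}K_{3r}\cdots H_1K_1$$

can be coupled with a Haar matrix $Z'$ so that $\mathbf P(\|Z-Z'\|_F>m^{-15})\le m^{-2}$.

*Proof.* Put $Y_j=K_jH_{j-1}K_{j-1}\cdots H_1K_1$. Let $Q_j$ be the orthogonal projection onto $Y_j^TV_j$, and let $Q_j^\perp=I-Q_j$. On the space of $m\times m$ matrices with the Frobenius norm, define

$$\mathcal P_j(X)=X-Q_j^\perp XQ_j^\perp=Q_jX+Q_j^\perp XQ_j,\qquad \mathcal P=\mathcal P_{3r}\cdots\mathcal P_1.$$

The operators $\mathcal P_j$ preserve skew-symmetry.

*Step 1: $\mathcal P$ is small.* Expand $\mathcal P_3\mathcal P_2\mathcal P_1(X)$ into eight terms by using the second expression for $\mathcal P_j$. In six terms the same summand is chosen at two consecutive indices. Each of these contains a product of two consecutive projections $Q_j,Q_{j+1}$, on the left or on the right of $X$. The remaining terms are

$$Q_3Q_2^\perp Q_1XQ_2\qquad\text{and}\qquad Q_3^\perp Q_2Q_1^\perp XQ_1Q_3.$$

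Since $\|Q_3Q_2^\perp Q_1\|\le\|Q_3Q_1\|+\|Q_2Q_1\|$, we obtain

$$\|\mathcal P_3\mathcal P_2\mathcal P_1\|\le5\|Q_2Q_1\|+2\|Q_3Q_2\|+2\|Q_3Q_1\|.$$

The same estimate holds for every consecutive triple.

For $i<j$ we can write $\|Q_jQ_i\|=\|\Pi K_j\Pi'\|$. Here $\Pi$ projects onto $V_j$, while $\Pi'=(H_{j-1}Y_{j-1})Q_i(H_{j-1}Y_{j-1})^T$ depends only on the factors of index less than $j$. By Lemma 3.1, the norm of each of the $r$ disjoint triples has conditional mean at most $m^{-\sigma/3}$, given all the factors that precede it. Therefore

$$(7)\qquad \mathbf E\|\mathcal P\|\le m^{-\sigma r/3}\le m^{-18}.$$

*Step 2: a derivative identity.* Fix the keys, and let $\mathbf E_H$ denote expectation over the $H_j$. Let $f$ be a smooth function on $\mathbf R^{m\times m}$ with $\|\nabla f\|_F\le1$, and set $g(C)=\mathbf E_Hf(ZC)$ for $C\in\mathrm O(m)$. For a fixed skew-symmetric $X$,

$$\frac d{dt}g(e^{tX}C)\Big|_{t=0}=\mathbf E_H\langle\nabla f(ZC),ZXC\rangle.$$

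Put $X_0=X$, $X_j=\mathcal P_j(X_{j-1})$, and

$$\Delta_j=X_{j-1}-X_j=Q_j^\perp X_{j-1}Q_j^\perp.$$

The matrix $Y_je^{t\Delta_j}Y_j^T$ belongs to $\mathrm O_{V_j}$ and is determined by $H_1,\dots,H_{j-1}$. Conditionally on these matrices, multiplying $H_j$ on the right by it preserves the joint law of $H_j,\dots,H_{3r}$ and changes $Z$ into $Ze^{t\Delta_j}$. Thus $\mathbf E_Hf(Ze^{t\Delta_j}C)$ does not depend on $t$, and differentiation gives $\mathbf E_H\langle\nabla f(ZC),Z\Delta_jC\rangle=0$. By summing over $j$ we find

$$(8)\qquad \Big|\frac d{dt}g(e^{tX}C)\Big|_{t=0}\Big|=\big|\mathbf E_H\langle\nabla f(ZC),Z\,\mathcal P(X)\,C\rangle\big|\le\|X\|_F\,\mathbf E_H\|\mathcal P\|.$$

*Step 3: the coupling.* Two matrices in the same component of $\mathrm O(m)$ differ by a factor $e^X$, with $X$ skew-symmetric and $\|X\|_F\le\pi\sqrt m$. Moreover, $g(JC)=g(C)$ for any reflection $J$ that fixes $K_1^TV_1$ pointwise, so $g$ takes the same values on both components. By (8), the oscillation of $g$ is at most $\pi\sqrt m\,\mathbf E_H\|\mathcal P\|$.

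Now $g(I)=\mathbf E_Hf(Z)$, and the Haar means of $g$ and $f$ coincide. Averaging over the keys and using (7), we obtain, for a Haar matrix $Z'$,

$$|\mathbf Ef(Z)-\mathbf Ef(Z')|\le\pi\sqrt m\,m^{-18}\le m^{-17}.$$

By extension and mollification, this holds for every function on $\mathrm O(m)$ that is 1-Lipschitz in the Frobenius distance. The Kantorovich–Rubinstein theorem [21] states that the supremum over these functions equals the minimum of $\mathbf E\|Z-Z'\|_F$ over all couplings. Markov's inequality completes the proof. $\square$

Let $v(\rho)$ be the Haar measure of a closed Frobenius ball of radius $\rho$ centered at a point of $\mathrm O(m)$. It does not depend on the center.

**Lemma 3.3.** There is $\delta\in[m^{-10}/2,\,m^{-10}]$ such that $v(\delta-2m^{-15})\ge(1-m^{-2})\,v(\delta)$.

*Proof.* Put $\rho_i=m^{-10}/2+2im^{-15}$ for $0\le i\le\lfloor m^5/4\rfloor$. If no $\rho_i$ with $i\ge1$ is suitable, then $v(\rho_0)\le e^{-m^3/5}$. On the other hand, $\mathrm O(m)$ lies in a ball of radius $\sqrt m$ in $\mathbf R^{m^2}$. By comparing volumes, it has a $\rho_0$-net with at most $(1+2\sqrt m/\rho_0)^{m^2}$ points. Hence $v(\rho_0)\ge m^{-11m^2}$, a contradiction. $\square$

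The *transcript* of an algorithm consists of its random numbers, its queries and the answers. It determines the output.

**Theorem 3.1.** Let $H_1,\dots,H_{6r}$ be Haar matrices and let $K_1,\dots,K_{6r}$ be keys, all independent. Fix $O\in\mathrm O(m)$, take $\delta$ from Lemma 3.3, and define the event

$$\mathcal E=\big\{\|H_{6r}K_{6r}\cdots H_1K_1-O\|_F\le\delta\big\}.$$

Consider an algorithm that has no access to the keys and that makes, for each $j$, at most $s$ products in total with $H_j$ and $H_j^T$. The algorithm may know $O$. Then conditioning on $\mathcal E$ changes the law of its transcript by at most $3m^{-2}$ in total variation.

*Proof.* We start from the unconditioned law. Given the transcript $\mathcal T$, let $V_j$ be spanned by the vectors submitted to $H_j$ and the answers received from $H_j^T$. Then $\dim V_j\le s$, and the answers specify exactly the restriction of $H_j$ to $V_j$.

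Conditionally on $\mathcal T$, the $H_j$ are independent, and each is uniform on the coset $H_j^0\mathrm O_{V_j}$ of matrices with that restriction. This follows by induction on the queries. Indeed, a query is determined by the preceding part of the transcript. A Haar matrix on $V_j^\perp$, conditioned on the image or the preimage of one unit vector, is uniform on the corresponding coset of a stabilizer. The keys remain independent of $\mathcal T$ and of the $H_j$.

Now fix $\mathcal T$, and write the product as $Z_2Z_1$, where each half contains $3r$ pairs $H_jK_j$. By Lemma 3.2 we can couple each $Z_i$ with a Haar matrix $Z_i'$, the two pairs being independent. Put

$$f_i=\mathbf P\big(\|Z_i-Z_i'\|_F\le m^{-15}\mid Z_i'\big).$$

Then $0\le f_i\le1$ and $\mathbf Ef_i\ge1-m^{-2}$.

Let $\chi$ be the indicator of the event $\|Z_2'Z_1'-O\|_F\le\delta-2m^{-15}$. The product $Z_2'Z_1'$ is a Haar matrix and is independent of each factor taken separately. Consequently,

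$$\mathbf P(\mathcal E\mid\mathcal T)\ge\mathbf E(f_1f_2\chi)\ge\mathbf E\big((f_1+f_2-1)\chi\big)\ge(1-2m^{-2})\,v(\delta-2m^{-15}).$$

By Lemma 3.3, the last quantity is at least $(1-3m^{-2})v(\delta)$. Since $\mathbf P(\mathcal E)=v(\delta)>0$, Bayes' formula gives

$$\mathbf P(\mathcal T\in\mathcal S\mid\mathcal E)\ge(1-3m^{-2})\,\mathbf P(\mathcal T\in\mathcal S)$$

for every measurable set $\mathcal S$. Applying this also to the complement of $\mathcal S$ proves the theorem. $\square$

## 4. A REDUCTION FROM GENERAL POSITIVE DEFINITE MATRICES

**Definition 4.1.** An HPD matrix $P$ is a *$(k,\eta)$-preconditioner* for an HPD matrix $A$ if the following conditions hold.

1. There is $T>1$ such that each eigenvalue $z$ of $P^{-1}A$ satisfies $|z/c-1|\le\eta$ for some $c\in\{1/T,1,T\}$.
2. For every right-hand side, every initial guess and every $j\ge1$, the first $jk$ PCG steps multiply the $A$-norm of the error by at most $\eta^j$.

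Below, $k$ stays fixed while $\eta$ tends to zero. Any preassigned accuracy is then eventually reached in $k$ steps, and this is the sense in which the preconditioners are superlinear.

**Theorem 4.1.** For each $0<\sigma<1$ there are integers $L=O(\sigma^{-1})$ and $k=O(\sigma^{-2})$, and positive numbers $\beta$ and $m_0$, with the following property.

Let $m\ge m_0$, $1\le w\le m^2$ and $n\ge(2L+1)m$, and let $U$ be unitary of order $n$. These data determine a unitary matrix $\hat U$, which is real if $U$ is real, and a random real positive definite matrix $B_0$ of order $n-m$.

For every real symmetric $W$ of order $m$ with spectrum in $[1/w,w]$, there is a random real positive definite matrix $B_W$ such that $A=\hat U(W\oplus B_W)\hat U^*$ has the following properties.

1. Almost surely, $A$ has a $(k,m^{-\beta})$-preconditioner $P\in\mathcal A_U$, and both $A$ and $P$ have condition number at most $4w^2m^\sigma$.
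2. The matrix $c_U(A)$ is not random, and depends on $W$ only through its diagonal.
3. For any algorithm making at most $m^{1-\sigma}/4$ products, the laws of the transcripts on $A$ and on $A_0=\hat U(W\oplus B_0)\hat U^*$ differ by at most $3m^{-2}$ in total variation.

*Proof.* With $r$ as in Section 3, set

$$L=18r,\qquad \gamma=m^{-\sigma/(4L)},\qquad \beta=\frac{\sigma}{8L},\qquad h=\lceil16/\beta\rceil+1,\qquad k=h+2.$$

In Section 2 choose independent uniform sign matrices $S_1,\dots,S_L$, and take

$$R_{3j-2}=R_{3j-1}=F,\qquad R_{3j}=H_j\qquad(1\le j\le6r),$$

where the $H_j$ are independent Haar matrices, independent of the signs. The matrices $K_j=S_{3j}FS_{3j-1}FS_{3j-2}$ are independent keys, and

$$G=H_{6r}K_{6r}\cdots H_1K_1.$$

Extend $\hat A$, $D$ and $\Omega$ to order $n$ by identity blocks. This preserves Lemma 2.1 and adds only the eigenvalue $1$ to $D^{-1}\hat A$. Let $B_0$ be the extended border. Write $W=O^T\Lambda O$, and let $B_W$ have the law of $B_0$ conditioned on the event $\mathcal E$ of Theorem 3.1. Finally, put $\hat U=U\Omega^T$ and $P=\hat UD\hat U^*$.

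Lemma 2.1 gives $P\in\mathcal A_U$, the bounds on the condition numbers, and part 2. Since $T\le m^5$, for large $m$ we have

$$\gamma\le\frac1{10},\qquad \delta\le m^{-10}\le\frac{\gamma}{4w^2T},\qquad 4\gamma\le m^{-\beta},\qquad 4T^3(4\gamma)^{h-1}\le1.$$

Thus $\mathcal E$ implies (6), and Theorem 2.1 and Corollary 2.1 complete part 1.

For part 3, regard $W$ as known. By (3), a product of the whole matrix with a complex vector can be simulated by two real products with each $H_j$ and two with each $H_j^T$. The simulation therefore uses at most $s$ products for each $j$, and Theorem 3.1 applies. $\square$

The law of $B_0$ does not depend on $W$, so an algorithm can generate $B_0$ by itself. Therefore any algorithm for the matrices $A$ that respects the bound in part 3 yields an algorithm for the matrices $W$, with the same number of products and almost the same probability of success.

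## 5. THE LOWER BOUND AND COMPARISONS

We say that $\mathbf x$ *halves the error* for $A\mathbf x=\mathbf b$ if

$$\|\mathbf x-A^{-1}\mathbf b\|_A\le\tfrac12\|A^{-1}\mathbf b\|_A.$$

We need a hard distribution with condition number close to $m^2$. The next lemma adapts the argument of [4] to a fixed right-hand side and a constant relative error.

**Lemma 5.1.** Let $M$ be a $(p-1)\times p$ matrix with independent standard Gaussian entries. Put $Y=M^TM$ and $\theta=(p\log^5p)^{-1}$. An algorithm making at most $p/4-1$ real products with $Y$ halves the error for $(Y+\theta I)\mathbf x=\mathbf e_1$ with probability at most $1/4+o(1)$ as $p\to\infty$, uniformly over all algorithms.

*Proof.* We show that success produces a vector with a very small Rayleigh quotient, and then that such a vector is unlikely to be found.

Let $\mathbf z$ be a unit vector in the kernel of $Y$. Its direction is uniform, so $z_1^2\ge(p\log p)^{-1}$ with probability $1-o(1)$.

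Let $Y^+$ be the pseudoinverse of $Y$. We have $\operatorname{tr}Y^+=\sum_i\ell_i^{-2}$, where $\ell_i$ is the distance of the $i$-th row of $M$ from the span of the other rows. Each $\ell_i^2$ has law $\chi_2^2$, whence $\mathbf P(\ell_i^{-2}>t)\le1/(2t)$. Truncation at $p^2$ and Markov's inequality give $\operatorname{tr}Y^+\le p\log^2p$ with probability $1-o(1)$. By orthogonal invariance, the conditional mean of $\mathbf e_1^TY^+\mathbf e_1$ given the spectrum is $p^{-1}\operatorname{tr}Y^+$. Thus, with probability $1-o(1)$,

$$(9)\qquad \mathbf e_1^TY^+\mathbf e_1\le\log^3p,\qquad z_1^2/\theta\ge\log^4p.$$

Let $\mathbf x_*$ be the solution, and put $\omega=\|\mathbf x_*\|_{Y+\theta I}$. We have $\omega^2\le z_1^2/\theta+\mathbf e_1^TY^+\mathbf e_1$ and $\theta(\mathbf z^T\mathbf x_*)^2=z_1^2/\theta$. Under (9), for large $p$, it follows that $\sqrt\theta\,|\mathbf z^T\mathbf x_*|\ge3\omega/4$. If $\mathbf x$ halves the error, then $\sqrt\theta\,|\mathbf z^T\mathbf x|\ge\omega/4$ and $\|\mathbf x\|_{Y+\theta I}\le3\omega/2$. Hence

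$$(10)\qquad \mathbf x\ne0,\qquad \mathbf x^TY\mathbf x\le36\,\theta\,\|\mathbf x\|^2.$$

After one more product, the transcript determines whether (10) holds.

Now run the same algorithm with a square Gaussian matrix $M$ of order $p$. For this matrix, $\mathbf P(\|M^{-1}\|\ge t)\le2.35\sqrt p/t$ for all $t>0$ [16]. Therefore (10) has probability $O(\sqrt{p\theta})=o(1)$. It remains to show that the two laws of the transcript differ by at most $1/4$ in total variation.

Let $M$ have $d\in\{p-1,p\}$ rows. We may assume that there are exactly $\lfloor p/4\rfloor$ queries and that they are orthonormal. By orthogonal invariance, take the first query as the first basis vector, and write $M=(\mathbf g,M')$. Then

$$Y=\begin{pmatrix}\|\mathbf g\|\\ \xi\end{pmatrix}\begin{pmatrix}\|\mathbf g\|\\ \xi\end{pmatrix}^T+\begin{pmatrix}0&0\\0&Y'\end{pmatrix},\qquad \xi=\frac{M'^T\mathbf g}{\|\mathbf g\|},\quad Y'=M'^T\Big(I-\frac{\mathbf g\mathbf g^T}{\|\mathbf g\|^2}\Big)M'.$$

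The variables $\|\mathbf g\|^2$, $\xi$ and $Y'$ are independent. The first has law $\chi_d^2$, the second is standard Gaussian, and the third has the law of $Y$ with $(d-1,p-1)$ in place of $(d,p)$. The first answer reveals exactly $\|\mathbf g\|$ and $\xi$, and the later queries amount to queries to $Y'$.

By induction, the transcript is a function of the random numbers, of standard Gaussian vectors, and of variables with laws $\chi^2_d,\chi^2_{d-1},\dots$, one for each query, all independent. This function does not depend on $d$.

The Hellinger affinity of $\chi_a^2$ and $\chi_{a-1}^2$, that is, the integral of the geometric mean of their densities, is

$$\frac{\Gamma((2a-1)/4)}{\sqrt{\Gamma(a/2)\,\Gamma((a-1)/2)}}\ \ge\ \exp\Big(-\frac1{16(a-3)}\Big).$$

Here we used $(\log\Gamma)''(t)\le1/(t-1)$ for $t>1$. In our range $a-3\ge p/2$, so the affinity of the two product laws is at least $e^{-1/32}$. Their total variation distance is therefore at most $(1-e^{-1/16})^{1/2}\le1/4$. $\square$

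**Theorem 5.1.** For each $0<\epsilon<1$ there are an integer $k=O(\epsilon^{-2})$ and positive numbers $\alpha$ and $N_0$ with the following property. Let $N=\min\{n,\sqrt\kappa\}\ge N_0$, and let $U$ be any unitary matrix of order $n$. Let $\mathcal C$ be the class of HPD matrices $A$ of order $n$, real if $U$ is real, such that

1. $A$ has condition number at most $\kappa$;
2. $A$ has a $(k,N^{-\alpha})$-preconditioner in $\mathcal A_U$ whose condition number is at most $\kappa$.

There is a vector $\mathbf b$ such that every randomized algorithm which is given $c_U(A)$ and makes at most $N^{1-\epsilon}$ products with $A$ fails, for some $A\in\mathcal C$ and with probability greater than $1/2$, to halve the error for $A\mathbf x=\mathbf b$.

*Proof.* Put $\sigma=\epsilon/3$, take $L,k,\beta$ from Theorem 4.1, and set $\alpha=\beta/2$. Let $m=2p$ be the largest even integer not exceeding $N^{1-\sigma}$. Put $w=m\log^3m$ and $q=\lfloor N^{1-\epsilon}\rfloor$. For large $N$ we have $m\ge m_0$, $w\le m^2$, and

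$$(2L+1)m\le n,\qquad 4w^2m^\sigma\le N^2\le\kappa,\qquad m^{-\beta}\le N^{-\alpha},\qquad 4q\le m^{1-\sigma}\le p/4-1.$$

Take $Y$ and $\theta$ from Lemma 5.1, and condition on $\|Y\|\le9p$. By the standard bound on the norm of a Gaussian matrix, this event has probability $1-o(1)$, so the conclusion of the lemma remains valid. The matrix $W_0=(Y+\theta I)/(w\theta)$ has spectrum in $[1/w,w/2]$. Define

$$W=\begin{pmatrix}\frac w2I&W_0-\frac w2I\\ W_0-\frac w2I&\frac w2I\end{pmatrix},\qquad \mathbf b_W=\frac1{\sqrt2}\begin{pmatrix}\mathbf e_1\\ \mathbf e_1\end{pmatrix}.$$

The matrix $W$ acts as $W_0$ on vectors $(u,u)$ and as $wI-W_0$ on vectors $(u,-u)$. Hence its spectrum lies in $[1/w,w]$. Its diagonal does not depend on $Y$.

Given $W$, draw $A$ as in Theorem 4.1, and let $\mathbf b=\hat U(\mathbf b_W,0)$. By part 1 of that theorem, $A\in\mathcal C$ almost surely. By part 2, $c_U(A)$ is one fixed matrix, which we may regard as part of the algorithm. By part 3, applied for each $W$, the probability of success changes by at most $3m^{-2}$ in the following comparison.

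Let $\mathbf y$ be the real part of the first $m$ coordinates of $\hat U^*\mathbf x$, where $\mathbf x$ is the output. If $\mathbf x$ halves the error for $A\mathbf x=\mathbf b$, then $\mathbf y$ halves the error for $W\mathbf y=\mathbf b_W$. For fixed $W$, the latter event depends only on the transcript. Its probability therefore changes by at most $3m^{-2}$ if we run the algorithm on $A_0$ instead of $A$, allowing at most $q$ products.

The run on $A_0$ can be simulated by generating $B_0$ independently and making at most $4q$ real products with $Y$. If $\mathbf y=(y',y'')$ halves the error for $W$, then $(y'+y'')/\sqrt2$ halves the error for $W_0\mathbf u=\mathbf e_1$. After a known rescaling, this is the problem of Lemma 5.1.

The average probability of success on $A$ is thus at most $1/4+o(1)+3m^{-2}$, which is less than $1/2$ for large $N$. Some $A\in\mathcal C$ must then have probability of success less than $1/2$. $\square$

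**Corollary 5.1.** Under the assumptions of Theorem 5.1, consider any procedure that builds a preconditioner from $c_U(A)$ and from products with $A$, and then runs PCG from the zero vector. The preconditioner need not belong to $\mathcal A_U$. If the procedure halves the error with probability at least $1/2$ for all $A\in\mathcal C$ and all $\mathbf b$, then the number of products used in the construction plus the number of PCG steps exceeds $N^{1-\epsilon}$ in the worst case.

*Proof.* Each PCG step uses one product with $A$. $\square$

**5.1. Operation count.** After $j$ unpreconditioned conjugate gradient steps, the relative error in the $A$-norm is at most $2e^{-2j/\sqrt\kappa}$, and it vanishes for $j=n$. Hence $\lceil N\rceil$ products always suffice. Table 1 summarizes the situation for large $N$.

TABLE 1. Worst-case number of products needed to halve the error on $\mathcal C$

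| Method | Products |
|---|---|
| PCG with a suitable $P\in\mathcal A_U$, supplied in advance | $O(\epsilon^{-2})$ |
| Any randomized algorithm supplied with $c_U(A)$ | more than $N^{1-\epsilon}$ |
| Conjugate gradients without preconditioning | at most $\lceil N\rceil$ |

In particular, for $\kappa=n^2$, knowing the $n$ eigenvalues of $P$ lowers the cost from more than $n^{1-\epsilon}$ products to a constant. For comparison, $n$ products recover every entry of $A$.

## 6. WHY IS ONE CLUSTER SO DIFFERENT?

Suppose that some $P\in\mathcal A_U$ places the spectrum in one interval $[a,b]$, so that $aP\le A\le bP$. The map $c_U$ preserves the ordering and fixes $P$. Therefore $aP\le c_U(A)\le bP$, and preconditioning with $c_U(A)$ gives a condition number at most $(b/a)^2$; this is the bound for Jacobi scaling noted in [9]. The optimal preconditioner then halves the error in $\lceil b/a\rceil$ steps. Consequently, by Theorem 5.1, the class $\mathcal C$ contains matrices for which *every* member of the algebra leaves a condition number greater than $N^{1-\epsilon}-1$, although one member gives convergence in $k$ steps.

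The construction shows why the extreme eigenvalues are no guide. The Rayleigh quotient estimates in Lemma 2.2 use only that the two end blocks have spectra in $[1/w,w]$. They apply to every choice of signs, and also with the roles of $\hat A$ and $D$ exchanged. All choices of signs therefore give the same two outer clusters and nearly the same condition number. The correct signs are distinguished by their effect on the interior of the spectrum, which they contract to a small neighborhood of $1$.

The result has three limitations. First, it concerns general matrices; no such bound can hold for symmetric Toeplitz matrices, which are determined by a single product. Second, it is an asymptotic bound on products in exact arithmetic, and it does not determine the time needed to find $P$ when all the entries of $A$ are given. Third, our argument requires an interior cluster, and we do not know whether a similar lower bound holds with two clusters.
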